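# Expectation Thresholds for Structured Conformal Inference with Applications to Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to calibrate a joint confidence region for $K$ missing entries of a fixed matrix. Entries are sampled sparsely, without replacement and with known weights. The test group has an arbitrary known distribution, so it may have any shape. For every prediction rule, we construct regions with finite-sample simultaneous coverage and bound their excess coverage by a weighted form of the Kahn–Kalai expectation threshold. For a least favorable rule, the same quantity bounds from below the excess coverage of every valid procedure.

For fixed $K$ and coverage level, the two bounds match up to constants under a bounded-dependence condition, and up to a logarithmic factor in sample size without it. For large $K$ and fixed accuracy, they differ by a constant factor in accuracy and a factor $O(\log K)$ in sample size, which cannot be removed. Finally, we treat hyper-cubic regions for a fixed pattern placed at random in a uniformly sampled $d\times d$ matrix. Here the threshold number of observations is of order $d$ if the pattern contains a cycle, and $d^{1-1/k}$ if it is a forest whose largest component has $k$ edges.

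*Keywords:* Kahn–Kalai theorem; minimax lower bounds; simultaneous inference.

## 1 Introduction

### 1.1 The Cost of Group-Level Uncertainty Estimation

A group recommendation depends on several unknown ratings at once. Liang, Xie, Tong and Sesia [1] showed how to quantify this uncertainty when the ratings lie in one column. Their method, Structured Conformalized Matrix Completion (SCMC), forms groups of observed entries that resemble the test group and calibrates a joint region on them.

Many groups have other shapes. Suppose a family of four is offered a bundle of four films. The relevant ratings form a $4\times4$ block, and a sparse matrix may contain no fully observed block of that size. Even within a column, calibration groups formed at random may bear little relation to the groups that matter at test time. The authors of [1] mention other shapes, and calibration adapted to the test distribution, as possible extensions.

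Behind both lies a more basic question. Given how entries are observed and how groups are formed, how much data does informative joint inference require?

### 1.2 Preview of Our Contributions

Throughout, sampling is sparse, and the sampling weights and the law $\nu$ of the test group are known. We measure a valid region by its *excess coverage*, the expected amount by which its population level exceeds the nominal one.

#### 1.2.1 Calibration for Groups of Arbitrary Shape

Suppose that many test groups contain a member of some list of small sets, and that the sample is unlikely to contain any member of the list. Then those groups have no representative in the data. We quantify this obstruction by a function $\Lambda(t)$ of a nominal sample size $t$.

Theorem 1 shows that it is nearly the only obstruction. If $\Lambda(t)\le\varepsilon$, then for every prediction rule,

$$O\big(t\cdot\min\{K,\ \varepsilon^{-2}\log 2K\}\cdot\log(2/\varepsilon)\big)$$

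observations give valid regions with excess coverage $O(\varepsilon)$. The last factor can be dropped when the test group depends on the sample in a bounded way.

#### 1.2.2 A Lower Bound for All Valid Procedures

Theorem 2 exhibits a prediction rule for which every valid procedure based on $n$ observations has excess coverage at least of order $\alpha\Lambda(2n)$, provided sampling is sparse enough relative to the miscoverage level $\alpha$. For fixed $K$ and $\alpha$, and bounded dependence, the minimax excess coverage is therefore of order $\Lambda(n)$ for every choice of sampling weights and test distribution. Proposition 3 shows that the factor $\log K$ above is needed.

#### 1.2.3 Hyper-Cubic Regions Without Calibration Groups

A particular rule can be easier to calibrate than the least favorable one. Theorem 3 finds the threshold for the hyper-cubic rule used in [1], for every fixed pattern placed at random in a uniformly sampled $d\times d$ matrix. For the $4\times4$ block, general rules need order $d^{3/2}$ observations, whereas hyper-cubic regions need only order $d$. In between, they can be calibrated accurately although typically no block is fully observed.

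### 1.3 Related Works

Conformal inference [2] was extended to covariate shift by Tibshirani et al. [3], and to single missing matrix entries by Gui et al. [4] and Shao and Zhang [5]. The closest work is [1], which treats groups within a column and gives no sample-size lower bounds. Lunde et al. [6] list simultaneous coverage for groups as an open direction for exchangeable arrays, and [7] studies intervals for functionals of a partially observed matrix.

Isaev et al. [8] obtain minimax limits for calibration under covariate shift. Their calibration points are independent, whereas our groups overlap. Chen et al. [9] study mean estimation for fixed data under a known design, and Klusowski and Wu [10] study motif counting in sampled graphs.

Our main external tool is the Kahn–Kalai conjecture [11], proved by Park and Pham [12], in the non-uniform form of Park and Vondrák [13]. Its fractional version is due to Frankston et al. [14], and a coupling view appears in Mossel et al. [15]. Our first construction combines truncated inverse-probability weights [16, 17] with a peeling step similar to spread approximation [18]. Theorem 3 draws on cut-norm estimation [19, 20], the independence of subgraph densities [21], and the indistinguishability of block models on trees [22].

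### 1.4 Outline of the Paper

Section 2 states the problem and Section 3 presents the method. Section 4 establishes the lower bounds, Section 5 works out specific group structures, and Section 6 discusses limitations. Appendix A1 contains the proofs.

## 2 Setup and Problem Statement

Let $M$ be a fixed matrix and $\mathcal E$ a set of its indices, with known weights $w_x>0$ summing to one. The calibration sample $D$ consists of $n$ indices drawn from $\mathcal E$ by weighted sampling without replacement. We assume throughout that

$$n\,w_{\max}\le 1/8,\qquad w_{\max}:=\max_x w_x. \tag{1}$$

If some initial draws are used to train a point estimate $\widehat M$, we condition on them and let $\mathcal E$ be the remaining indices. We treat the order of the draws as recorded. Otherwise it can be simulated from its conditional law, which does not involve $M$.

The test group $X^*$ is a random $K$-subset of $\mathcal E$, disjoint from $D$, with known marginal law $\nu$. The joint law of $(D,X^*)$ does not depend on $M$ and is otherwise arbitrary. This includes the column model of [1]. Where indicated, we use the *bounded-dependence condition*

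$$\mathbb P[X^*=G\mid D]\le B\,\nu(G)\quad\text{for all groups }G. \tag{2}$$

A *prediction rule* assigns to each group $G$ a measurable score function $s_G:\mathbb R^G\to\mathbb R$, and hence nested regions $\mathcal C(G,\tau)=\{z:s_G(z)\le\tau\}$. The *hyper-cubic* rule is $s_G(z)=\max_{x\in G}|z_x-\widehat M_x|$. Write

$$S_G=s_G(M_G),\qquad F(\tau)=\nu\{G:S_G\le\tau\},\qquad F^-(\tau)=\nu\{G:S_G<\tau\},$$

and $F^{-1}(v)=\min\{\tau:F(\tau)\ge v\}$. Fix $\alpha\in(0,1/2]$. An oracle knowing $F$ would report $\mathcal C(X^*,F^{-1}(1-\alpha))$.

A *procedure* maps $(D,M_D,X^*)$, possibly at random, to any region $\widehat C\subseteq\mathbb R^K$. It is *valid* if

$$\mathbb P[M_{X^*}\in\widehat C]\ge1-\alpha\quad\text{for every }M.$$

Its radius $\hat\tau=\sup_{z\in\widehat C}s_{X^*}(z)$ is assumed measurable, and its *excess coverage* is

$$\sup_M\ \mathbb E\big[\big(F^-(\hat\tau)-(1-\alpha)\big)_+\big].$$

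This vanishes if the region always lies inside the oracle's. Let $\mathcal R$ be the infimum of the excess coverage over valid procedures, maximized over prediction rules.

## 3 Methods

### 3.1 Method Outline

We weight the fully observed groups so that they represent $\nu$, and take a slightly inflated weighted quantile of their scores.

It is convenient to embed the sample in a rate-one Poisson process with independent marks drawn from $w$. The first $n$ distinct marks have the law of $D$. Given $D$, the process is easy to simulate. The wait for the next new mark is exponential with rate equal to the weight not yet drawn, and each mark $x$ subsequently recurs at rate $w_x$. A time window of length $u$ contains each $x$ independently with probability $1-e^{-uw_x}$, and disjoint windows are independent.

A *weighting of duration $T$* maps the process on a window of length $T$ to a nonnegative measure $\hat\nu$ on the groups whose entries all appear in that window. It does not use $M$. We call it *$\varepsilon$-accurate* if

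$$\mathbb E\big[(\hat\nu(\mathcal F)-\nu(\mathcal F))^2\big]\le9\varepsilon^2\quad\text{for every family }\mathcal F\text{ of groups}. \tag{3}$$

**Algorithm 1.** *Input:* a weighting of duration $T$, an odd integer $m$, and a level $\gamma$.

1. Simulate the Poisson process given $D$. If $\gamma>1$, or if a mark outside $D$ appears by time $mT$, output $\mathbb R^K$.
2. Apply the weighting to $m$ consecutive windows, obtaining $\hat\nu_1,\dots,\hat\nu_m$.
3. Compute $Q_i=\inf\{\tau:\hat\nu_i\{G:S_G\le\tau\}\ge\gamma\}$, with $\inf\emptyset=\infty$.
4. Output $\mathcal C(X^*,\operatorname{median}(Q_1,\dots,Q_m))$.

### 3.2 A Weighted Expectation Threshold

For nonempty $A\subseteq\mathcal E$, write

$$(tw)^A=\prod_{x\in A}tw_x,\qquad \nu[A]=\nu\{G:G\supseteq A\}.$$

The first quantity is roughly the chance that $t$ observations contain $A$. Define

$$\Lambda(t)=\max\Big\{\mathbb E_{G\sim\nu}\max_{\emptyset\ne A\subseteq G}h(A)\ :\ 0\le h\le1,\ \ \sum_{A}(tw)^Ah(A)^2\le1\Big\}, \tag{4}$$

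where $h$ ranges over functions on nonempty sets of size at most $K$. We call the expectation in (4) the *value* of $h$, and the sum its *cost*.

If $h$ is the indicator of a list of sets, its cost is the one used by Kahn and Kalai, and its value is the fraction of test groups containing a listed set. Fractional values of $h$ account for sampling noise when many listed sets are observed.

**Lemma 1.** *The function $\Lambda$ is nonincreasing, $\Lambda(t)\le c^{K/2}\Lambda(ct)$ for $c\ge1$, and*

$$\min\{1,t^{-1/2}\}\le\Lambda(t)\le\Big(\max_{A\neq\emptyset}\frac{\nu[A]}{(tw)^A}\Big)^{1/2}.$$

### 3.3 Assembling the Calibration Weights

The first construction discards the groups that are hardest to observe.

**Algorithm 2.** *Input:* $\nu$, $w$, $t$, $\varepsilon$, and the set $W$ of marks in a window of length $Kt$.

1. Start with all groups in the support of $\nu$.
2. Choose a nonempty $A$ maximizing the ratio of the $\nu$-mass of the remaining groups containing $A$ to $(tw)^A$. Give each of these groups the label $\lambda(G)$ equal to that ratio, and remove them. Repeat until no group remains.
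3. Output the measure
$$\hat\nu(G)=\frac{\nu(G)\,\mathbb I[\lambda(G)\le\varepsilon,\ G\subseteq W]}{\prod_{x\in G}(1-e^{-Ktw_x})}.$$

One may read $1/\lambda(G)$ as the effective sample size available for groups like $G$. For fixed $K$, and with $\nu$ given, the running time is polynomial in $|\mathcal E|$.

**Proposition 1.** *If $\Lambda(t)\le\varepsilon$, Algorithm 2 is an $\varepsilon$-accurate weighting of duration $Kt$.*

For large groups, inverse-probability weights can be dominated by rare samples. The second construction avoids this by routing the mass of $\nu$ to the possible samples through a maximum flow.

**Proposition 2.** *Let $L=4\lfloor\log_2(2K)\rfloor+7$. If $\Lambda(t)\le\varepsilon$ and $tw_{\max}\le1/2$, there is an $\varepsilon$-accurate weighting of duration $2Lt\lceil\varepsilon^{-2}\rceil$.*

### 3.4 Finite-Sample Coverage Bounds

Because the weights are nonnegative, (3) controls quantiles without any uniform convergence argument.

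**Lemma 2.** *For an $\varepsilon$-accurate weighting and $\gamma\in(0,1]$, each $Q_i$ satisfies*

$$\mathbb P[Q_i<F^{-1}(\gamma-u)]\le\frac{9\varepsilon^2}{u^2}\quad(0<u<\gamma),\qquad \mathbb P[F^-(Q_i)\ge\gamma+u]\le\frac{9\varepsilon^2}{u^2}\quad(u>0).$$

**Theorem 1.** *Assume (1) and $\Lambda(t)\le\varepsilon<1$. Use the shorter of the two weightings above, whose duration is $T=t\min\{K,2L\lceil\varepsilon^{-2}\rceil\}$. The following hold for every prediction rule.*

*(a) Let $m$ be the smallest odd integer at least $3\log(1/\varepsilon)$, and $\gamma=1-\alpha+10\varepsilon$. If $n\ge2mT$, Algorithm 1 is valid and has excess coverage at most $21\varepsilon$.*

*(b) Assume also (2), and let $m=1$ and $\gamma=1-\alpha+6B\varepsilon$. If $n\ge2T$, Algorithm 1 is valid and has excess coverage at most $13B\varepsilon$.*

## 4 Optimality

The next bound covers all valid procedures, including those that use partially observed groups or adapt to the test group.

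**Theorem 2.** *There is a prediction rule, depending only on $\mathcal E$ and $K$, such that for every design in Section 2 satisfying (1), every valid procedure has excess coverage at least*

$$\Big(\frac{\alpha}{120}-4(2nw_{\max})^{K/2}\Big)\Lambda(2n).$$

*For $K=1$, the absolute residual is such a rule.*

Combining this with Lemma 1 and with Theorem 1(b) at $t=n/(2K)$ gives the minimax rate.

**Corollary 1.** *Assume (1), (2) and $(2nw_{\max})^{K/2}\le\alpha/960$. Then*

$$\frac{\alpha}{240}\Lambda(2n)\ \le\ \mathcal R\ \le\ 13B\,\Lambda\Big(\frac n{2K}\Big)\ \le\ 13B\,(4K)^{K/2}\Lambda(2n).$$

For large $K$ it is more informative to compare sample sizes. For $\varepsilon\in(0,1)$, let $t(\varepsilon)=\min\{t:\Lambda(t)\le\varepsilon\}$. Under the same sparsity conditions, but without (2),

$$n<\tfrac12t(\varepsilon)\ \Longrightarrow\ \mathcal R>\frac{\alpha\varepsilon}{240},\qquad\quad n\ge C_\varepsilon\,t(\varepsilon)\log2K\ \Longrightarrow\ \mathcal R\le21\varepsilon,$$

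where $C_\varepsilon$ depends only on $\varepsilon$. The logarithm cannot be replaced by a function of smaller order.

**Proposition 3.** *Sample uniformly from a matrix with $K$ columns and $K^3$ rows. Let $X^*$ contain one uniformly chosen missing entry from each column. Then $t(\varepsilon)\le K/\varepsilon^2$. Yet, if $n\le\frac12K\log K$, then $\mathcal R\ge\alpha(1-\alpha)-o(1)$ as $K\to\infty$.*

## 5 Demonstrations

In this section $\mathcal E=[d]\times[d]$, sampling is uniform, $\widehat M$ is fixed in advance, and $d\to\infty$ with $K$ and $\alpha$ fixed.

### 5.1 Column Groups with Concentrated Test Weights

Consider the model of [1] with $K\ge4$ and $n=\lfloor d^{3/2}/2\rfloor$. Let the test weights equal one on a community of $\lceil\sqrt d\rceil$ rows and zero elsewhere. Columns with too few missing community entries are skipped.

SCMC forms at most $n$ calibration groups, and by symmetry each lies inside the community with probability $O(d^{-K/2})$. All other groups receive weight zero. SCMC therefore outputs $\mathbb R^K$ with probability tending to one.

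On the other hand, $\nu[A]\le d^{-1}(K/\sqrt d)^{|A|}$, so Lemma 1 gives $\Lambda(n/\log d)\to0$. By Theorem 1(a), Algorithm 1 can be tuned to be valid with vanishing excess coverage.

### 5.2 Randomly Placed Patterns

View an entry as an edge between its row and its column. A *pattern* is a bipartite graph $H$ with $K$ edges, no isolated vertices, and designated row and column sides. Let $\nu$ be uniform on the copies of $H$, and put

$$\rho(H)=\max_{J}\frac{|J|}{v(J)},$$

where $J$ ranges over nonempty edge subsets of $H$ and $v(J)$ counts the vertices they touch. Call a rule *calibratable* if it has valid procedures whose excess coverage tends to zero.

**Theorem 3.** *Fix a pattern $H$ and let $n=o(d^2)$.*

*(a) Every prediction rule is calibratable if $n/d^{2-1/\rho(H)}\to\infty$. The rule of Theorem 2 is not calibratable if this ratio is bounded.*

*(b) Let $n_H=d$ if $H$ contains a cycle, and $n_H=d^{1-1/k}$ if $H$ is a forest whose largest component has $k$ edges. The hyper-cubic rule is calibratable if $n/n_H\to\infty$, and is not if $n/n_H\to0$.*

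The threshold in (a) is the classical one for a copy of $H$ to appear in a random graph. For forests the two thresholds coincide. For denser patterns they separate.

| Test group | Arbitrary rules | Hyper-cubic rule |
|---|---|---|
| $K$ users, one item | $d^{1-1/K}$ | $d^{1-1/K}$ |
| $a$ users, $b$ items, with $a,b\ge2$ | $d^{2-1/a-1/b}$ | $d$ |

## 6 Discussion

Up to the factors stated above, the data needed for joint inference with an arbitrary prediction rule are determined by a first-moment calculation.

Several questions remain. When $K$ is large and $\varepsilon$ is small, our bounds leave a factor $\min\{K,\varepsilon^{-2}\log 2K\}$ in sample size. We have not been able to replace it by a polylogarithmic one. The least favorable rule is artificial for $K\ge2$, and for hyper-cubic regions we have found the threshold only for uniformly placed patterns.

On the practical side, we do not give efficient implementations of Proposition 2 or of the cut-norm procedure behind Theorem 3(b). Our method also obtains validity by inflating the level, with constants that are not optimized. Where SCMC finds many relevant calibration groups, its exact weights should be less conservative.

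## A1 Mathematical Proofs

Given $h$ as in (4), assign each group $G$ to a nonempty subset $A(G)\subseteq G$ maximizing $h$, and put $\mu_A=\nu\{G:A(G)=A\}$. Then $\sum_A\mu_A=1$, $\mu_A\le\nu[A]$, and the value of $h$ is $\sum_A\mu_Ah(A)$.

### A1.1 Calibration Weights

**Proof of Lemma 1.** Costs increase with $t$, so $\Lambda$ is nonincreasing. If $h$ is feasible at $t$, then $c^{-K/2}h$ is feasible at $ct$. For the lower bound, take $h=\min\{1,t^{-1/2}\}$ on singletons and zero elsewhere. For the upper bound, Cauchy–Schwarz gives, for feasible $h$,

$$\Big(\sum_A\mu_Ah(A)\Big)^2\le\sum_A\frac{\mu_A^2}{(tw)^A}\le\max_A\frac{\nu[A]}{(tw)^A}.\qquad\square$$

**Proof of Proposition 1.** Let $A_1,A_2,\dots$ be the sets chosen in Step 2. They are distinct, and their ratios satisfy $\lambda_1\ge\lambda_2\ge\cdots$. The mass removed at step $j$ is $\lambda_j(tw)^{A_j}$. The groups with label at most $u$ are those remaining at the first step with $\lambda_j\le u$. Hence

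$$\nu\{G\supseteq A:\lambda(G)\le u\}\le u\,(tw)^A\quad\text{for all }A\neq\emptyset,\ u>0. \tag{A1}$$

Let $v=\mathbb E_\nu\min\{1,\lambda(G)/\varepsilon\}$. We claim that $v\le\varepsilon$. Set $h(A_j)=\min\{1,\lambda_j/\varepsilon\}$, and $h=0$ elsewhere. Its value is at least $v$. Since $h(A_j)^2\le h(A_j)\lambda_j/\varepsilon$, its cost is at most $v/\varepsilon$. If $v>\varepsilon$, then $h\sqrt{\varepsilon/v}$ would be feasible with value at least $\sqrt{v\varepsilon}>\varepsilon$, contradicting $\Lambda(t)\le\varepsilon$. This proves the claim, and so

$$\nu\{\lambda>\varepsilon\}\le\varepsilon,\qquad \mathbb E_\nu\big[\lambda\,\mathbb I[\lambda\le\varepsilon]\big]\le\varepsilon^2. \tag{A2}$$

The first inequality bounds the bias of $\hat\nu(\mathcal F)$ by $\varepsilon$. For the variance, let $p_x=1-e^{-Ktw_x}$, so that $1/p_x\le1+1/(Ktw_x)$. The covariance of the normalized indicators $\mathbb I[G\subseteq W]/\prod_{x\in G}p_x$ of two groups $G,G'$ is

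$$0\le\prod_{x\in G\cap G'}p_x^{-1}-1\le\sum_{\emptyset\ne A\subseteq G\cap G'}\frac{K^{-|A|}}{(tw)^A}.$$

Sum over pairs with $\lambda(G')\le\lambda(G)\le\varepsilon$, counting each twice, and apply (A1) with $u=\lambda(G)$. Together with (A2), this gives

$$\operatorname{Var}\hat\nu(\mathcal F)\le2\sum_{G:\lambda(G)\le\varepsilon}\nu(G)\lambda(G)\sum_{\emptyset\ne A\subseteq G}K^{-|A|}\le2(e-1)\varepsilon^2.$$

The mean squared error is thus at most $(2e-1)\varepsilon^2$. $\square$

We use the following result.

**Theorem A1** (Park and Vondrák [13, Theorem 1]). *Let $q\in(0,1)^{\mathcal E}$ and let $\mathcal F$ be a family of sets of size at most $K$. Say that $\mathcal A$ covers $\mathcal F$ if every member of $\mathcal F$ contains a member of $\mathcal A$. Suppose every cover satisfies $\sum_{A\in\mathcal A}\prod_{x\in A}q_x>1/2$. Form a random set by including each $x$ independently with probability $1-(1-q_x)^L$, where $L=4\lfloor\log_2(2K)\rfloor+7$. Then this set contains a member of $\mathcal F$ with probability greater than $1/2$.*

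**Proof of Proposition 2.** Let $W$ be the set of marks in a window of length $2Lt$, and let $\pi$ be its law. Put $q_x=tw_x\le1/2$.

Suppose $\nu(\mathcal F)>\varepsilon$. A cover of $\mathcal F$ with $\sum_A(tw)^A\le1/2$ could not contain the empty set, so its indicator would be feasible in (4) with value above $\varepsilon$. Hence no such cover exists. Since $1-(1-q_x)^L\le1-e^{-2Lq_x}$, Theorem A1 and monotonicity give

$$\nu(\mathcal F)>\varepsilon\ \Longrightarrow\ \mathbb P[W\text{ contains a member of }\mathcal F]>1/2. \tag{A3}$$

Build a network with three kinds of arcs:

- from a source to each group $G$, with capacity $\nu(G)/2$;
- from $G$ to each set $V\subseteq\mathcal E$ containing it, with infinite capacity;
- from each $V$ to a sink, with capacity $\pi(V)$.

If $\mathcal F$ is the family of groups on the source side of a finite cut, that cut has capacity at least

$$\tfrac12(1-\nu(\mathcal F))+\mathbb P[W\text{ contains a member of }\mathcal F]\ge\tfrac12(1-\varepsilon),$$

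by (A3). By the max-flow min-cut theorem, there is a flow $f$ of at least this value.

Define $\hat\nu_W(G)=2f(G,W)/\pi(W)$. This measure is supported on groups inside $W$ and has total mass at most 2. Its expectation is at most $\nu$ pointwise and has total mass at least $1-\varepsilon$. Thus $\hat\nu_W(\mathcal F)$ has bias at most $\varepsilon$ and variance at most 1. Averaging over $\lceil\varepsilon^{-2}\rceil$ independent windows gives mean squared error at most $2\varepsilon^2$. $\square$

### A1.2 Finite-Sample Coverage Bounds

We define the $Q_i$ from the full Poisson process, whether or not its marks lie in $D$. They are then independent.

**Proof of Lemma 2.** Let $\tau=F^{-1}(\gamma-u)$. If $Q_i<\tau$, then $\hat\nu_i\{S_G<\tau\}\ge\gamma$, while $\nu\{S_G<\tau\}\le\gamma-u$.

For the second bound we may assume $\gamma+u\le1$. Let $\tau=F^{-1}(\gamma+u)$. If $F^-(Q_i)\ge\gamma+u$, then $Q_i>\tau$. So $\hat\nu_i\{S_G\le\tau\}<\gamma$, while $\nu\{S_G\le\tau\}\ge\gamma+u$.

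In both cases, apply Markov's inequality to (3). $\square$

**Proof of Theorem 1.** If $\gamma>1$, the output $\mathbb R^K$ is valid, and its excess coverage is at most $\alpha$, which is below the claimed bound. Assume $\gamma\le1$.

Step 1 then stops only if more than $n$ points arrive by time $n/2$. By a Chernoff bound this has probability at most $e^{-n/6}$. Lemma 1 gives $t\ge\varepsilon^{-2}$, and $n\ge2t$, so this probability is at most $e^{-1/(3\varepsilon^2)}\le\varepsilon$. Stopping can only increase coverage, and it adds at most $\varepsilon$ to the excess coverage.

(a) Let $Q$ be the median and $\tau_0=F^{-1}(1-\alpha+\varepsilon)$. By Lemma 2 with $u=9\varepsilon$, each of the events $Q_i<\tau_0$ and $F^-(Q_i)\ge1-\alpha+19\varepsilon$ has probability at most $1/9$. Each corresponding event for $Q$ therefore has probability at most $2^m9^{-m/2}\le\varepsilon$. Whatever the dependence between $X^*$ and $Q$,

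$$\mathbb P[S_{X^*}\le Q]\ge F(\tau_0)-\mathbb P[Q<\tau_0]\ge1-\alpha.$$

The excess coverage is at most $19\varepsilon+\varepsilon+\varepsilon$.

(b) Draw $V$ uniformly between $F^-(S_{X^*})$ and $F(S_{X^*})$. Then $V$ is uniform on $(0,1)$ and $S_{X^*}=F^{-1}(V)$ almost surely. By (2), the density of $V$ given the Poisson process is at most $B$. Lemma 2 yields

$$\mathbb P[Q_1<S_{X^*}]\le1-\gamma+B\int_0^\infty\min\{1,9\varepsilon^2/u^2\}\,du=1-\gamma+6B\varepsilon=\alpha.$$

Integrating the other bound in Lemma 2 gives $\mathbb E(F^-(Q_1)-\gamma)_+\le6\varepsilon$. Since $B\ge1$, the excess coverage is at most $6B\varepsilon+7\varepsilon\le13B\varepsilon$. $\square$

### A1.3 Lower Bounds

**Proof of Theorem 2.**

*Step 1: the prediction rule.* We use additive secret sharing. Identify $\mathbb T=\mathbb R/3\mathbb Z$ with $[-1,2)$. For each entry $x$, fix a Borel isomorphism $\varphi_x$ from $\mathbb R$ to a product of copies of $\mathbb T$, one for each $K$-set containing $x$. Define

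$$s_G(z)=\sum_{x\in G}\varphi_x(z_x)_G\in\mathbb T.$$

Given desired scores $(S_G)$, draw the $K$ summands for each $G$ uniformly subject to having sum $S_G$, independently over $G$. This defines a random matrix with those scores. Any proper subset of the summands for $G$ is uniform, regardless of $S_G$. So the law of $M_D$ depends on the scores only through $(S_G)_{G\subseteq D}$.

For $K=1$, setting $M_x=\widehat M_x+1+S_{\{x\}}$ achieves the same for the absolute residual, up to a shift of all scores by one.

*Step 2: the prior.* Write $\Lambda=\Lambda(2n)$, let $h$ attain it, and define $A(G)$ and $\mu_A$ as above. By (1), each draw selects $x$ with conditional probability at most $2w_x$. Summing over the possible draw times gives

$$\mathbb P[A\subseteq D]\le(2nw)^A\le1/4. \tag{A4}$$

Let $\sigma$ be a uniform sign. Given $\sigma$, let $\xi_A\in\{-1,1\}$ be independent with means $\sigma h(A)/5$. Put $\theta=\alpha/4$ and

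$$S_G=U_G+\theta\xi_{A(G)},\qquad \bar\xi=\sum_A\mu_A\xi_A,$$

where the $U_G$ are independent and uniform on $[0,1]$. Generate $M$ as in Step 1, independently of $(D,X^*)$.

Fix a valid procedure with radius $\hat\tau$ and excess coverage $E$. Let $\mathcal O$ consist of its input, its internal randomness, and $(\xi_A)_{A\subseteq D}$.

*Step 3: the average $\bar\xi$ is hard to estimate.* We show that every $\mathcal O$-measurable $\delta$ satisfies

$$\mathbb E|\delta-\bar\xi|\ge\Lambda/10. \tag{A5}$$

Let $\ell_D=\sum_{A\not\subseteq D}\mu_Ah(A)$. Then $\ell_D\le\Lambda$, and (A4) gives $\mathbb E\ell_D\ge3\Lambda/4$. Moreover,

$$\mathbb E[\bar\xi\mid\mathcal O,\sigma]=\sum_{A\subseteq D}\mu_A\xi_A+\sigma\ell_D/5.$$

Given $(D,X^*)$, let $\mathrm{TV}$ be the total variation distance between the laws of $\mathcal O$ under $\sigma=1$ and $\sigma=-1$. These laws depend on $\sigma$ only through $(\xi_A)_{A\subseteq D}$.

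The Kullback–Leibler divergence between signs with means $a$ and $-a$ is $a\log\frac{1+a}{1-a}\le3a^2$ for $0\le a\le1/5$. By (A4) and the feasibility of $h$, the expected total divergence is at most $3/25$. Pinsker's and Jensen's inequalities give $\mathbb E\,\mathrm{TV}\le1/4$. Conditional Jensen and the two-point bound now yield

$$\mathbb E|\delta-\bar\xi|\ge\tfrac15\,\mathbb E[\ell_D(1-\mathrm{TV})]\ge\tfrac15\big(\tfrac34-\tfrac14\big)\Lambda,$$

which is (A5).

*Step 4: smoothing $F$.* Let $\Psi_G$ be the distribution function of $S_G$ given $\xi$, and put

$$\bar F=\sum_G\nu(G)\Psi_G,\qquad Y=\big(\bar F(\hat\tau)-(1-\alpha)\big)_+,$$

$$R=\sup_\tau\Big|\sum_{G\subseteq D}\nu(G)\big(\mathbb I[S_G<\tau]-\Psi_G(\tau)\big)\Big|.$$

Given $(\mathcal O,\xi)$, each $S_G$ with $G\not\subseteq D$ still has distribution function $\Psi_G$. Hence $\mathbb E[F^-(\hat\tau)\mid\mathcal O,\xi]\ge\bar F(\hat\tau)-R$, and Jensen's inequality gives $\mathbb EY\le E+\mathbb ER$.

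Given $(D,\xi)$, symmetrize the sum defining $R$, order the groups by score, and apply Doob's $L^2$ inequality. Using (A4),

$$\mathbb ER\le4\,\mathbb E\Big(\sum_{G\subseteq D}\nu(G)^2\Big)^{1/2}\le4(2nw_{\max})^{K/2}\|\nu\|_2.$$

The function equal to $\nu(G)/\|\nu\|_2$ on $K$-sets and zero elsewhere is feasible in (4) at $t=2n$, so $\|\nu\|_2\le\Lambda$. Therefore

$$\mathbb EY\le E+4(2nw_{\max})^{K/2}\Lambda. \tag{A6}$$

*Step 5: using validity.* Let $\tilde\tau$ be $\hat\tau$ clipped to $[\theta,1-\theta]$. On this interval $\Psi_G(\tau)=\tau-\theta\xi_{A(G)}$. Put

$$\Delta=\bar F(\tilde\tau)-(1-\alpha)=\tilde\tau-\theta\bar\xi-(1-\alpha).$$

If $\hat\tau<\theta$, then $\Delta<0$. Otherwise $\tilde\tau\le\hat\tau$. In both cases $\Delta_+\le Y$.

If $\hat\tau>1-\theta$, then $Y\ge\alpha-2\theta=2\theta$. Otherwise $\hat\tau\le\tilde\tau$. In both cases

$$\Psi_{X^*}(\hat\tau)\le\tilde\tau-\theta\xi_{A(X^*)}+Y.$$

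Since $X^*$ is unobserved, validity implies $\mathbb E\Psi_{X^*}(\hat\tau)\ge1-\alpha$. Also, $\mathbb E\xi_{A(X^*)}=\mathbb E\bar\xi=0$. It follows that $\mathbb E\Delta\ge-\mathbb EY$, and so

$$3\,\mathbb EY\ge2\,\mathbb E\Delta_+-\mathbb E\Delta=\mathbb E|\Delta|\ge\theta\Lambda/10.$$

The last step is (A5) with $\delta=(\tilde\tau-1+\alpha)/\theta$. Thus $\mathbb EY\ge\alpha\Lambda/120$, and (A6) completes the proof. $\square$

**Proof of Proposition 3.** By symmetry, $\nu$ selects one uniform entry from each column independently. So $\nu[A]/(tw)^A\le(K/t)^{|A|}$, and Lemma 1 gives $t(\varepsilon)\le K/\varepsilon^2$.

Since $n^2=o(|\mathcal E|)$, sampling with and without replacement can be coupled to agree with probability $1-o(1)$. By the coupon collector bound, with probability $1-o(1)$ some column is unobserved. In that case no group in the support of $\nu$ lies in $D$.

Use Step 1 above to give all groups in the support score 0 under one prior and score 1 under another. All other groups have score 0 under both. Validity under the second prior forces $\mathbb P[\hat\tau\ge1]\ge1-\alpha$. Under the first prior this event therefore has probability at least $1-\alpha-o(1)$, and on it $F^-(\hat\tau)=1$. $\square$

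### A1.4 Randomly Placed Patterns

**Proof of Theorem 3(a).** Let $\Phi(t)=\min_Jd^{v(J)}(t/d^2)^{|J|}$. If $A$ is a copy of $J\subseteq H$, then $\nu[A]\le(K/d)^{v(J)}$, and $\nu[A]=0$ for all other $A$. Lemma 1 gives $\Lambda(t)=O(\Phi(t)^{-1/2})$.

Conversely, set $h=\min\{1,\Phi(t)^{-1/2}\}$ on all copies of a minimizing $J$, and zero elsewhere. There are at most $d^{v(J)}$ copies, so $h$ is feasible, and $\Lambda(t)\ge\min\{1,\Phi(t)^{-1/2}\}$.

If $n/d^{2-1/\rho(H)}\to\infty$, then $\Phi(cn)\to\infty$ for every fixed $c>0$. So Theorem 1(a) eventually applies for every fixed $\varepsilon$. If the ratio is bounded, so is $\Phi(2n)$. Since $nw_{\max}\to0$, Theorem 2 bounds the excess coverage away from zero. $\square$

For a square matrix $Z$ and a bipartite graph $J$, let $\operatorname{dens}(J,Z)$ be the expected product of the entries of $Z$ along the edges of $J$, when its vertices are mapped independently and uniformly to rows and columns. This is a homogeneous polynomial in $Z$, and it is multiplicative over the components of $J$.

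**Proof of Theorem 3(b), sufficiency.** For a forest, $\rho(H)=k/(k+1)$, and part (a) applies. It remains to show that $n/d\to\infty$ suffices for any $H$.

For a $d\times d$ matrix define the cut norm

$$\|Z\|_\square=d^{-2}\max_{I,I'\subseteq[d]}\Big|\sum_{x\in I\times I'}Z_x\Big|.$$

For binary matrices,

$$|\operatorname{dens}(H,Z)-\operatorname{dens}(H,Z')|\le K\|Z-Z'\|_\square.$$

To see this, replace one edge at a time. With all other vertices fixed, the remaining factors restrict the two endpoints of that edge to a rectangle.

Let $N(Z)=\sum_G\nu(G)\prod_{x\in G}Z_x$. This is the same average over injective maps, so it differs from $\operatorname{dens}(H,Z)$ by at most $K^2/d$.

Let $Z^\tau_x=\mathbb I[|M_x-\widehat M_x|\le\tau]$, so that $F(\tau)=N(Z^\tau)$. Let $W$ be the set of marks up to time $n/2$, and output $\mathbb R^K$ if $W\not\subseteq D$. Each entry lies in $W$ independently with probability $p=1-e^{-n/(2d^2)}\ge n/(4d^2)$. Put

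$$\widehat Z^\tau_x=Z^\tau_x\,\mathbb I[x\in W]/p,\qquad \eta=8\sqrt{d/n}.$$

Take $d$ large enough that $\eta\le1$ and $e^{-d}\le\alpha$. There are at most $d^2+1$ distinct matrices $Z^\tau$ and $4^d$ rectangles. Bernstein's inequality gives

$$\mathbb P\big[\sup_\tau\|\widehat Z^\tau-Z^\tau\|_\square>\eta\big]\le2(d^2+1)4^de^{-\eta^2n/12}\le e^{-d}. \tag{A7}$$

Let $\widehat F(\tau)$ be the minimum of $N(Z)$ over binary $Z$ with $\|Z-\widehat Z^\tau\|_\square\le\eta$, or zero if there is none. Output the hyper-cube whose radius $\hat\tau$ is the least $\tau\ge0$ with $\widehat F(\tau)\ge1-\alpha+e^{-d}$, or $\infty$ if there is none.

Outside the event in (A7), for all $\tau$,

$$F(\tau)-2K\eta-2K^2/d\le\widehat F(\tau)\le F(\tau).$$

The right inequality gives $\hat\tau\ge F^{-1}(1-\alpha+e^{-d})$ with probability at least $1-e^{-d}$, which proves validity. The left inequality bounds the excess coverage by

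$$2K\eta+2K^2/d+2e^{-d}+e^{-n/6}\to0.\qquad\square$$

**Proof of Theorem 3(b), necessity.** Here $n=o(d)$. The expected number of cycles in $D$ is at most $\sum_{j\ge2}(n/d)^{2j}\to0$, so $D$ is a forest with probability $1-o(1)$. If $H$ is a forest, the expected number of $k$-edge trees in $D$ is also $O(d^{k+1}(n/d^2)^k)\to0$.

Let $\mathcal T$ be the class of all trees if $H$ has a cycle, and of trees with fewer than $k$ edges otherwise. With probability $1-o(1)$, every component of $D$ lies in $\mathcal T$.

We construct fixed square matrices $P_0,P_1$, with entries in $[0,1]$, such that

$$\operatorname{dens}(J,P_0)=\operatorname{dens}(J,P_1)\ \text{ for }J\in\mathcal T,\qquad \operatorname{dens}(H,P_0)>1-\alpha>\operatorname{dens}(H,P_1). \tag{A8}$$

*Patterns with a cycle.* Choose $b\in(0,1]$ with $(1-\alpha)^{1/K}(1+b)\le1$, and then $q>0$ with

$$\frac{1-\alpha}{1+b^K}<q^K<1-\alpha.$$

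Index rows and columns by $u,v\in\{-1,1\}$. Set $P_0(u,v)=q(1+buv)$ and $P_1\equiv q$. Then $\operatorname{dens}(J,P_0)=q^{|J|}\sum_{J'}b^{|J'|}$, where the sum is over edge subsets $J'\subseteq J$ in which every degree is even. For a tree only the empty subset contributes. For $H$, a cycle contributes at least $b^K$ more. This proves (A8).

*Forest patterns.* We follow the idea of [21]. Let $J_1,\dots,J_r$ list the trees with between 1 and $k$ edges, up to isomorphism preserving the two sides.

The polynomials $\operatorname{dens}(J_i,\cdot)$ on $k\times k$ matrices are linearly independent. Indeed, the monomial of an embedded copy of $J_i$ occurs in $\operatorname{dens}(J_j,\cdot)$ only if some homomorphism $J_j\to J_i$ is bijective on edges. Between trees, such a map is an isomorphism.

These polynomials have no constant term, so their gradients are also linearly independent as functions. We can thus choose matrices $Z_1,\dots,Z_r$ such that the $r$ vectors $(\nabla\operatorname{dens}(J_i,Z_l))_{l\le r}$ are linearly independent.

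On a block-diagonal matrix, the density of a connected graph is a constant multiple of the sum of its densities in the blocks. So the map $P\mapsto(\operatorname{dens}(J_i,P))_{i\le r}$, on $rk\times rk$ matrices, has a Jacobian of rank $r$ at $\operatorname{diag}(Z_1,\dots,Z_r)$. Since the map is polynomial, it has rank $r$ on a dense set. By homogeneity, that set is invariant under positive scaling.

Take a point of this set near the constant matrix $(1-\alpha)^{1/K}$, and rescale it so that the density of $H$ is exactly $1-\alpha$. If the point is near enough, its entries remain in $(0,1)$. By the submersion theorem, we can slightly increase or decrease the density of a $k$-edge component of $H$ while fixing all other listed densities. Multiplicativity gives (A8).

*Conclusion.* Under prior $i\in\{0,1\}$, give each row and column an independent uniform type. Given the types, draw independent Bernoulli entries $Z_x$ with means read from $P_i$, and set $M_x=\widehat M_x+1-Z_x$. All hyper-cubic scores are then 0 or 1.

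For each $A\subseteq\mathcal E$, we have $\mathbb E_i\prod_{x\in A}Z_x=\operatorname{dens}(A,P_i)$. These moments, over $A\subseteq D$, determine the law of $Z_D$. By (A8), the input of the procedure has the same conditional law under both priors whenever all components of $D$ lie in $\mathcal T$.

Validity under prior 1 gives

$$\mathbb P_1[\hat\tau\ge1]\ge c_1:=1-\alpha-\operatorname{dens}(H,P_1)>0.$$

Hence $\mathbb P_0[\hat\tau\ge1]\ge c_1-o(1)$. Two independent copies of $H$ share a vertex with probability $O(1/d)$, so $F(0)$ has variance $O(1/d)$ under prior 0. It therefore converges in probability to $\operatorname{dens}(H,P_0)=1-\alpha+c_0$, where $c_0>0$.

On the event $\hat\tau\ge1$ we have $F^-(\hat\tau)\ge F(0)$. The excess coverage is thus at least $c_0c_1-o(1)$. $\square$
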